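\documentclass[lettersize]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Square Law for Best-Effort Capacity Behind Zero-Loss Timely Traffic with Nested or Long Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input-queueing TSN switch of Li, Deng and Han first schedules its time-sensitive (TS) cells with zero packet loss, ignoring best-effort (BE) traffic, and then gives the idle ports to BE cells. We ask how much BE capacity such a two-step scheduler can promise when the second step uses maximum-weight matching. For TS flows with zero offsets, periods that divide one another and port loads up to one, we design a zero-loss policy that serves BE traffic at least as well as if all ports were busy independently. We prove that no larger region can be promised from the TS port loads alone. The region obeys a square law: all ports simultaneously keep a BE capacity of $(1-x)^2\min\{1,8/(3-x)^2\}$, where $x$ is the port's TS load. For $x\ge3-2\sqrt2$ this equals $(1-x)^2$ and is optimal in the worst case. In particular, the sharp threshold on the total load of a port carrying BE traffic is $3/4$. For arbitrary offsets and periods of at least $T$, the same guarantees hold with $x+7/\sqrt T$ in place of $x$, provided that this is at most one at every port.
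\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{ime-Sensitive} Networking (TSN) lets control traffic and ordinary data share one network. The time-sensitive (TS) flows must meet hard deadlines, and the best-effort (BE) flows use what remains. Li, Deng and Han \cite{LDH} built an input-queueing switch on this principle. In each slot it selects TS cells by one of two zero-loss policies, M-TDMA or M-EDF, and then matches BE cells on the unused ports. Their theorems concern the first step. We ask what is left for the second.

One might expect a port with TS load $x$ to keep $1-x$ for BE traffic. However, a BE cell needs its input and its output to be idle \emph{in the same slot}. Under M-EDF, two half-idle ports can fail to meet at all (Example~\ref{ex:edf}). Aligning all idle slots is not a cure either, because an input that feeds several outputs needs them to be idle at \emph{different} times. The TS policy has to balance these needs without knowing the BE traffic.

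To our knowledge, the best possible balance has not been studied. First, work on periodic switch traffic concentrates on the deadlines. For instance, Giles and Hajek \cite{GH} schedule nested periods at full load. Second, switches that serve reserved traffic first are classical \cite{AOST,KKLS}, but the only general guarantee we know for the remaining traffic is an elementary total load of $1/2$ (Sec.~\ref{sec:model}), analogous to the bound for maximal matchings \cite{DP}. Finally, the closest mathematical work is the two-stage rounding of fractional matchings by Pollner, Saberi and Wikum \cite{PSW}. They apply dependent rounding \cite{GKPS} and attain the factor $2\sqrt2-2$, which is optimal by \cite{NSW}. In switching terms, their model has one slot and no deadlines, and only one end of a BE flow can carry TS traffic.

This paper determines exactly which BE rates can be promised from the TS port loads. For nested periods with zero offsets, they are the rates that independently busy ports would support (Theorems~\ref{thm:nested} and~\ref{thm:converse}). The same holds asymptotically for long periods with arbitrary offsets (Theorem~\ref{thm:long}). We then turn this region into a per-port rule, the square law, which raises the guaranteed total load from $1/2$ to the optimal $3/4$ for nested traffic (Theorem~\ref{thm:square}). The converse uses some nearly saturated ports. If periods are long and every port keeps a headroom $\delta$, the share of the residual capacity that can be promised is $\Theta(\sqrt\delta)$ (Theorem~\ref{thm:root}).

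Throughout, we view a matrix $z$ as a weighting of the edges between inputs and outputs. We write $z(v)$ for its sum at port $v$, $z(F)$ for its sum over an edge set $F$, and $\ip{w}{z}=\sum_{i,j}w_{i,j}z_{i,j}$.

\section{The Switching Architecture and Its Best-Effort Region}\label{sec:model}
We use the slotted $N\times N$ crossbar of \cite{LDH}, with unlimited BE queues. Let $V$ be the set of its $2N$ ports. The cells sent in one slot must form a matching.

\textbf{TS Flows.} Flow $f_{i,j}$ has an integer period $T_{i,j}\ge1$ and an integer offset. From its offset on, it releases one cell every $T_{i,j}$ slots. The \emph{lifetime} of a cell consists of the $T_{i,j}$ slots starting at its release. The \emph{TS load} $x_v$ is the sum of $1/T_{i,j}$ over the flows at port $v$, and $\bm x=(x_v:v\in V)$. The traffic is \emph{nested} if all offsets are zero and, of any two periods, one divides the other.

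\textbf{BE Flows.} BE arrivals are bounded and i.i.d.\ over slots, with rate matrix $\Lambda\ge0$.

\textbf{Scheduler.} In step 1, a \emph{TS policy} selects TS cells. It may use the periods, the offsets and its own random bits. As in \cite{LDH}, it does not look at BE traffic. It is \emph{zero-loss} if every TS cell is sent within its lifetime. Let $U_t$ be the set of ports that carry no TS cell in slot $t$. Step 2 matches BE cells inside $U_t$. To measure the capacity that step 1 leaves, we let step 2 use a maximum-weight matching, weighted by queue lengths, in place of iSLIP.

\textbf{BE Region.} For a matrix $w\ge0$, let $W_w(U)$ be the largest weight of a matching inside $U\subseteq V$, and put
\begin{equation}
h(w)=\liminf_{L\to\infty}\frac1L\sum_{t<L}\E\,W_w(U_t).
\end{equation}
The \emph{BE region} of a TS policy is the set of $\Lambda\ge0$ with $\ip{w}{\Lambda}\le h(w)$ for all $w\ge0$. This is the usual capacity region under time-varying connectivity \cite{Tas}. Outside it, no choice of step 2 is stable. For the policies designed below, maximum-weight matching is stable whenever $\gamma\Lambda$ lies in the region for some $\gamma>1$. Appendix~\ref{app:stab} recalls why.

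Every zero-loss policy has $\Lambda$ in its region if $x_v+\Lambda(v)\le1/2$ wherever $\Lambda(v)>0$. Indeed, an input $i$ and an output $j$ are idle together in at least a fraction $1-x_i-x_j$ of the slots. The matrix with entries $\Lambda_{i,j}/(1-x_i-x_j)$ on the support of $\Lambda$ has port sums at most one, so it is a convex combination of matchings. Restricting these matchings to $U_t$ gives $h(w)\ge\ip{w}{\Lambda}$.

\section{Two Scheduling Policies and the Capacity They Leave}

\subsection{Independent-Port Region}
\begin{definition}
For $\bm x\in[0,1]^V$, let $U$ contain each port $v$ independently with probability $1-x_v$, and let $G_w(\bm x)=\E\,W_w(U)$. The \emph{independent-port region} is
\[
\cI(\bm x)=\{\Lambda\ge0:\ip{w}{\Lambda}\le G_w(\bm x)\text{ for all }w\ge0\}.
\]
\end{definition}

The function $G_w$ is multilinear and nonincreasing. The ports of a real switch are not independent, since every slot has equally many busy inputs and outputs. The next lemma identifies correlations that do no harm. Here $\bm e_v$ is the unit vector of port $v$.

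\begin{lemma}\label{lem:convex}
Let $u\ne v$. If they are on the same side of the switch, $G_w$ is convex in the direction $\bm e_u-\bm e_v$. If they are on opposite sides, it is convex in the direction $\bm e_u+\bm e_v$.
\end{lemma}
\begin{IEEEproof}
This follows from Shapley's theorem on substitutes and complements \cite{Sha}. Appendix~\ref{app:nested} includes a proof.
\end{IEEEproof}

\subsection{Nested Periods and the Interval-Splitting (I-SPLIT) Scheduling Policy}
Let the traffic be nested, with largest period $H$. I-SPLIT treats successive frames of $H$ slots independently. Every cell has a \emph{window}, which is initially its lifetime. Starting with the whole frame, an interval $I$ of at least two slots is processed as follows.
\begin{itemize}
\item Let $P$ be the largest period below $|I|$, or $1$ if there is none. Cut $I$ into nonempty intervals $I_1,I_2$ whose lengths are multiples of $P$.
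\item Call a cell \emph{open} if its window is $I$. Give every open cell $c$ the value $\theta_c=|I_1|/|I|$.
\item While some values are fractional, consider the bipartite multigraph of the cells that have them. Take a cycle (possibly two parallel edges) or, if there is none, a path between two leaves. Add $\xi$ and $-\xi$ alternately along it. Here $\xi$ is one of the two extreme numbers that keep all values in $[0,1]$, drawn so that $\E\xi=0$.
\item Give an open cell the window $I_1$ if $\theta_c=1$, and $I_2$ otherwise. Then process $I_1$ and $I_2$.
\end{itemize}
In the end every window is one slot, in which the cell is sent. The third item is the dependent rounding of \cite{GKPS}. Each of its steps makes another value integral, so a frame takes a number of steps polynomial in $N$ and $H$.

\begin{theorem}[Nested Periods]\label{thm:nested}
Suppose that the TS traffic is nested and $x_v\le1$ for all $v$. Several flows may share an input-output pair. Then I-SPLIT is zero-loss, and
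\begin{equation}\label{eq:dom}
\E\,W_w(U_t)\ge G_w(\bm x)\quad\text{for all }t\text{ and all }w\ge0.
\end{equation}
In particular, its BE region contains $\cI(\bm x)$.
\end{theorem}
\begin{IEEEproof}
The idea is to spread each cell evenly over its window and follow the load vector of slot $t$. It starts at $\bm x$ and ends at the indicator of the busy ports. In both $I_1$ and $I_2$ it moves only in the directions of Lemma~\ref{lem:convex}, so Jensen's inequality applies, as in pipage rounding \cite{CCPV}. The complete argument is in Appendix~\ref{app:nested}.
\end{IEEEproof}

\subsection{Long Periods and the Block-Splitting (B-SPLIT) Scheduling Policy}
Now let the offsets be arbitrary and all periods be at least $T$. B-SPLIT divides time into blocks of $B=\lfloor\sqrt T\rfloor$ slots. It assigns each cell to a block inside its lifetime by a fixed periodic rule, and runs I-SPLIT within each block.

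\begin{theorem}[Long Periods]\label{thm:long}
Let all periods be at least $T$ and put $\varepsilon=7/\sqrt T$. If $x_v+\varepsilon\le1$ for all $v$, the rule can be chosen so that B-SPLIT is zero-loss and its BE region contains $\cI(\bm x+\varepsilon\bm1)$.
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:long} constructs a rule that gives port $v$ at most $B(x_v+\varepsilon)$ cells per block, and then applies Theorem~\ref{thm:nested}.
\end{IEEEproof}

\subsection{No Larger Region Can Be Promised}
Suppose that an application has an $n\times n$ rate matrix $\Lambda$ and may be attached to any ports whose TS loads are low enough. Formally, given $\bm x\in[0,1]^{2n}$, an \emph{$\bm x$-placement} maps its inputs to distinct inputs and its outputs to distinct outputs of the switch, so that the image of each $v$ has TS load at most $x_v$. For nested traffic, if $\Lambda\in\cI(\bm x)$, then I-SPLIT supports every $\bm x$-placement by Theorem~\ref{thm:nested}. This condition is also necessary.

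\begin{theorem}[Converse]\label{thm:converse}
Let $\Lambda\ge0$ lie outside $\cI(\bm x)$. There is $\rho<1$ such that, for every large enough $T$, some switch has nested TS traffic with common period $T$, loads at most $\rho$, and the following property. For every zero-loss TS policy, some $\bm x$-placement of $\Lambda$ lies outside the BE region.
\end{theorem}
\begin{IEEEproof}
We offer each $v$ many candidate ports and connect them to a group of almost saturated ports. This nearly fixes the fraction of busy candidates in a typical slot, whatever the policy does. A random placement then sees independent ports. Appendix~\ref{app:converse} gives the details.
\end{IEEEproof}

For large $T$ this traffic meets the hypotheses of both Theorems~\ref{thm:nested} and~\ref{thm:long}. The loss comes entirely from not knowing $\Lambda$. If a rational $\Lambda$ with $x_v+\Lambda(v)\le1$ were known, we could add it to nested traffic as parallel flows of one long period and serve all of it by Theorem~\ref{thm:nested}.

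\subsection{The Square Law}
An operator needs a test that can be checked port by port.

\begin{definition}
A nonincreasing function $b:[0,1]\to[0,1]$ is an \emph{achievable budget} if, for every $N$ and every nested TS traffic with loads at most one, some zero-loss TS policy has in its BE region every $\Lambda$ with $\Lambda(v)\le b(x_v)$ for all $v$.
\end{definition}

\begin{theorem}[Square Law]\label{thm:square}
Let
\begin{equation}
\beta(x)=(1-x)^2\min\Big\{1,\frac{8}{(3-x)^2}\Big\}.
\end{equation}
(a) If $\Lambda(v)\le\beta(x_v)$ for all $v$, then $\Lambda\in\cI(\bm x)$. Hence $\beta$ is an achievable budget.

(b) Every achievable budget satisfies $b(x)\le(1-x)^2$ for all $x$. The only achievable budget with $b\ge\beta$ is $\beta$ itself.
\end{theorem}
\begin{IEEEproof}
Duality reduces (a) to a bound on the expected matching number of a forest. We cut an inner edge of rate $z$ into two pendant edges whose new ends are idle with probability $\sqrt z$, which reduces forests to stars. The worst stars have one or two leaves, and these also prove (b). Appendix~\ref{app:square} carries this out.
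\end{IEEEproof}

We have $\beta(x)=(1-x)^2$ for $x\ge3-2\sqrt2\approx0.172$, and then $x+\beta(x)=\frac34+(x-\frac12)^2$. Smaller $x$ satisfy $x<5/28$, so $\beta(x)\ge\frac89(1-2x)\ge\frac34-x$. Therefore
\[
\max\{\lambda-x,0\}\text{ is an achievable budget}\iff\lambda\le3/4.
\]
That is, I-SPLIT supports any BE traffic that keeps the total load at most $3/4$ on the ports it uses. Under the hypotheses of Theorem~\ref{thm:long}, B-SPLIT does so up to $3/4-\varepsilon$.

\subsection{Headroom and a Square-Root Law}
Suppose that admission control caps every TS load at $1-\delta$. At the cap, the square law promises only a share $\delta$ of the residual capacity. Keeping some slots entirely free of TS cells does better when $\delta$ is small.

\begin{theorem}[Headroom]\label{thm:root}
Let $0<\delta\le1/4$ and let $T\ge(56/\delta)^2$ be an integer. Consider TS traffic with arbitrary offsets, periods at least $T$ and loads at most $1-\delta$. For $\alpha=\sqrt\delta/4$, some zero-loss TS policy has in its BE region every $\Lambda$ with
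\[
\Lambda(v)\le\alpha(1-x_v)\quad\text{for all }v.
\]
For $\alpha=2\sqrt\delta$, this fails for some such traffic.
\end{theorem}
\begin{IEEEproof}
Both parts are proved in Appendix~\ref{app:root}.
\end{IEEEproof}

\section{Examples}
The first two examples show what M-EDF and M-TDMA leave to BE traffic. The third shows that our assumptions on periods and offsets cannot simply be dropped.

\begin{example}\label{ex:edf}
In a $3\times3$ switch, let $f_{1,3},f_{2,3},f_{3,1},f_{3,2}$ have period $2$ and offset $0$. Under any zero-loss policy, each slot leaves idle exactly one of inputs $1,2$ and one of outputs $1,2$. So one of these four BE pairs gets rate at most $1/4=\beta(1/2)$. I-SPLIT tosses one coin for output $3$ and one for input $3$, and gives all four pairs rate $1/4$. M-EDF uses only two matchings, so two of the pairs get rate zero.
\end{example}

\begin{example}
For $i,j\ge2$, let $f_{1,j}$ have offset $0$ and $f_{i,1}$ have offset $N$, all with period $2N$. Take M-TDMA with any flow decomposition set. Apart from the slot whose matching contains $(1,1)$, input $1$ is busy throughout the even rounds of $N$ slots, and output $1$ throughout the odd rounds. The BE flow between them gets rate $1/N$, so it saturates at total load $\frac12+\frac1{2N}$. For large $N$, B-SPLIT gives it rate at least $\frac14-O(N^{-1/2})$.
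\end{example}

\begin{example}
In a $5\times5$ switch, let $f_{1,1},f_{3,2},f_{4,4},f_{5,5}$ have period $2$ and offset $0$, let $f_{2,1},f_{3,3},f_{5,4}$ have period $2$ and offset $1$, and let $f_{2,2},f_{4,2}$ have period $4$ and offset $0$. Zero loss is possible. Serve $f_{2,1},f_{3,2},f_{4,4},f_{5,5}$ in odd slots and the rest in even slots, with $f_{2,2}$ and $f_{4,2}$ taking turns.

Two period-$2$ flows with different offsets at one port release one cell per slot. Once a cell is sent in its second slot, all later ones are too. So in every zero-loss schedule the two flows eventually use fixed, opposite parities. To leave room for $f_{2,2}$ and $f_{4,2}$, the flows $f_{2,1},f_{3,2},f_{4,4}$ must share a parity. Then $f_{5,5}$ has this parity and $f_{1,1}$ has the other. Input $1$ and output $5$ have load $1/2$, yet the BE rate between them is zero.
\end{example}

\section{Conclusion}
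A zero-loss TS policy that ignores BE traffic cannot promise the whole residual capacity. For nested periods, and asymptotically for long periods, what it can promise from port loads is exactly the independent-port region. This yields the square law and the total-load threshold $3/4$. Two questions remain open: the best constant in the square-root law, and whether the square law holds for all schedulable traffic with zero offsets.

\appendix

\subsection{The BE Region and Stability}\label{app:stab}
Let $Q(t)$ be the matrix of BE queue lengths, with $Q(0)=0$. Under any step 2,
\[
\E\ip{w}{Q(L)}\ge L\ip{w}{\Lambda}-\sum_{t<L}\E\,W_w(U_t).
\]
If $\ip{w}{\Lambda}>h(w)$, this grows linearly along a subsequence.

Conversely, let $\gamma\Lambda$ be in the region, with $\gamma>1$. Once all offsets have passed, our policies are i.i.d.\ over frames of some length $H$. Under maximum-weight matching, the conditional expected increase of $\|Q\|_2^2$ in slot $t$ is at most $2\ip{Q(t)}{\Lambda}-2W_{Q(t)}(U_t)+O(1)$. Queues change by $O(1)$ within a frame, and the TS schedule of a frame is independent of its initial state $Q$. So the expected increase over the frame is at most
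\[
2H\big(\ip{Q}{\Lambda}-h(Q)\big)+O(1)\le-2H(\gamma-1)\ip{Q}{\Lambda}+O(1).
\]
Queues of rate zero stay empty. Summing over frames therefore bounds the time-averaged expected backlog.

\subsection{Proofs of Lemma~\ref{lem:convex} and Theorem~\ref{thm:nested}}\label{app:nested}
\textbf{The lemma.} Write $W=W_w$. For $U\subseteq V\setminus\{u,v\}$ put
\[
\Delta=W(U+u+v)+W(U)-W(U+u)-W(U+v).
\]
The derivative $\partial_u\partial_vG_w$ is an average of such numbers, and $\partial_u^2G_w=\partial_v^2G_w=0$. It suffices to show that $\Delta\le0$ for ports on the same side and $\Delta\ge0$ otherwise.

In the first case, take optimal matchings $M$ in $U+u+v$ and $M'$ in $U$. The component of $u$ in $M\triangle M'$ is a path starting at $u$, possibly with no edges. It enters the side of $v$ only through edges of $M'$, so it avoids $v$. Exchanging the two matchings along it gives matchings in $U+v$ and $U+u$ of the same total weight. Hence $\Delta\le0$.

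In the second case, take optimal $M$ in $U+u$ and $M'$ in $U+v$. The path from $u$ enters the side of $v$ only through edges of $M$, so it again avoids $v$. The exchange gives matchings in $U$ and $U+u+v$. Hence $\Delta\ge0$.

\textbf{The recursion is well defined.} We claim that, when $I$ is processed,
\begin{enumerate}
\item its first slot and its length are multiples of $P$;
\item every cell of period below $|I|$ whose lifetime meets $I$ still has its lifetime as its window;
\item every other window that meets $I$ equals $I$.
\end{enumerate}
This holds for a frame. For a child $I_k$, the new value of $P$ divides the old one, which gives 1). Only open cells were changed, which gives 2). A period in $[|I_k|,|I|)$ must equal $P=|I_k|$, and then a lifetime that meets $I_k$ equals $I_k$. This gives 3).

\textbf{Zero loss.} Let $y_v(t)$ be the sum of the reciprocal window lengths of the cells at $v$ whose windows contain $t$. Initially $\bm y(t)=\bm x$. While $I$ is processed, let $d_v$ be the number of open cells at $v$, let $\theta(v)$ be the sum of their values, and let $\sigma_v$ be the load at $v$ from periods below $|I|$. During the rounding, define
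\[
y_v(t)=\begin{cases}
\sigma_v+\theta(v)/|I_1|,&t\in I_1,\\
\sigma_v+(d_v-\theta(v))/|I_2|,&t\in I_2.
\end{cases}
\]
This agrees with the previous definition both before and after the rounding. The condition $y_v(t)\le1$ on $I$ reads
\begin{equation}\label{eq:int}
d_v-(1-\sigma_v)|I_2|\le\theta(v)\le(1-\sigma_v)|I_1|.
\end{equation}
Both bounds are integers, because every period counted in $\sigma_v$ divides $|I_1|$ and $|I_2|$. A rounding step changes $\theta(v)$ only if $v$ is an end of the chosen path. Such a port has exactly one fractional value, so $\theta(v)$ stays between the same two consecutive integers. Thus \eqref{eq:int} is preserved, and $\bm y(t)\in[0,1]^V$ throughout. At the end, $y_v(t)$ counts the cells sent through $v$ in slot $t$. Hence every slot carries a matching. Windows only shrink, so no cell is lost.

\textbf{The inequality.} A cycle step leaves $\bm y(t)$ unchanged. Consider a path with ends $u,v$. If they are on the same side, its length is even, and $\theta(u),\theta(v)$ change by opposite amounts. Otherwise they change by equal amounts. So $\bm y(t)$ moves by $\xi$ times a fixed multiple of $\bm e_u-\bm e_v$ or of $\bm e_u+\bm e_v$, respectively. Since $\xi$ has conditional mean zero, Lemma~\ref{lem:convex} and Jensen's inequality show that $\E\,G_w(\bm y(t))$ never decreases. It starts at $G_w(\bm x)$ and ends at $\E\,W_w(U_t)$, which proves \eqref{eq:dom}.

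\subsection{Proof of Theorem~\ref{thm:long}}\label{app:long}
We use the rounding method of Beck and Fiala \cite{BF}. A similar assignment to blocks is used for coflows in \cite{RS}.

The hypothesis forces $\sqrt T\ge7$, so $B\ge\frac67\sqrt T$. Extend all flows backwards in time by dummy cells, which are never sent. Let $H$ be a common multiple of $B$ and all periods. We identify shifts by $H$, so that there are finitely many cells and blocks.

A lifetime of length $T_{i,j}$ contains at least $(T_{i,j}-2B)/B>0$ whole blocks. Divide each cell equally among the blocks inside its lifetime. A block lies inside at most one lifetime of each flow. So the total share of port $v$ in a block is at most
\[
\sum_{f_{i,j}\text{ at }v}\frac{B}{T_{i,j}-2B}\le\frac{Bx_v}{1-2/\sqrt T}\le B\Big(x_v+\frac2{\sqrt T}\Big),
\]
where the last step uses $x_v\le1-2/\sqrt T$.

Suppose that $m>0$ shares are fractional, and freeze the others. Require each cell's total to stay one. Also require each port-block total that has at least five fractional shares to stay fixed. A cell with a fractional share has at least two, and each share occurs in two port-block totals. So there are at most $m/2+2m/5<m$ equations, and we can move in their solution space until another share becomes $0$ or $1$. Repeat until all shares are integral.

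A port-block total changes only once it has at most four fractional shares, so it grows by at most $4\le5B/\sqrt T$. Thus each block has at most $B(x_v+\varepsilon)\le B$ cells at $v$. Regard the cells of a block as parallel flows of period $B$. Theorem~\ref{thm:nested} sends them inside the block and gives $\E\,W_w(U_t)\ge G_w(\bm x+\varepsilon\bm1)$.

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Choose $w\ge0$ with $g=\ip{w}{\Lambda}-G_w(\bm x)>0$, scaled so that its largest entry is one. Fix $\rho\in(0,1)$ with $2n(1-\rho)<g$. Take $T$ so large that $\ell=\lfloor\rho T\rfloor\ge1$ and $2n(1-\rho+2/T)<g$.

The switch consists of $2n$ disjoint $\ell\times\ell$ subswitches, one for each port $v$ of the application. In the subswitch of $v$, call the $\ell$ ports on the side of $v$ its \emph{candidates}. Choose $k_v=\lfloor\ell x_v\rfloor$ ports on the other side, and join each of them to every candidate by a flow of period $T$ and offset $0$. All loads are at most $\rho$, and the candidates have load $k_v/T\le x_v$.

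Fix a zero-loss policy, and let $p_v(t)$ be the fraction of the candidates of $v$ that are busy in slot $t$. The crossbar constraint gives $p_v(t)\le k_v/\ell\le x_v$. By zero loss, the average of $p_v(t)$ over each period is
\[
k_v/T\ge x_v-(1-\rho+2/T).
\]
Place each $v$ at a uniformly random candidate, independently, and let $w'$ be the placed copy of $w$. Given $U_t$, the chosen ports are busy independently with probabilities $p_v(t)$. So the mean of $W_{w'}(U_t)$ over placements is $G_w(\bm p(t))$. Removing one port lowers $W_w$ by at most one, and hence
\[
G_w(\bm p(t))\le G_w(\bm x)+\sum_v\big(x_v-p_v(t)\big).
\]
Now average over time and over the policy's random bits. A finite average of lower limits is at most the lower limit of the average. So the mean of $h(w')$ is less than $G_w(\bm x)+g=\ip{w}{\Lambda}$, and some placement lies outside the BE region.

\subsection{Proof of Theorem~\ref{thm:square}}\label{app:square}
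Let $\nu(F[U])$ be the size of a largest matching of $F$ inside $U$. Reductions to forests and to transversal matroids also appear in \cite{PSW}. When all probabilities are equal, Lemma~\ref{lem:forest} below follows from \cite[Lemma 4.2]{PSW}. Our edge-cutting induction handles unequal ones.

\begin{lemma}\label{lem:reduce}
Let $U$ be any random set of ports and let $b_v\ge0$. Suppose that $\E\,\nu(F[U])\ge z(F)$ for every forest $F$ of input-output pairs and every $z\ge0$ on $F$ with $z(v)\le b_v$ for all $v$. Then $\E\,W_w(U)\ge\ip{w}{\Lambda}$ for all $w\ge0$ and all $\Lambda\ge0$ with $\Lambda(v)\le b_v$ for all $v$.
\end{lemma}
\begin{IEEEproof}
Let $z$ be an extreme point that maximizes $\ip{w}{z}$ subject to $z\ge0$ and $z(v)\le b_v$. Its support $F$ is a forest, since a cycle could be perturbed alternately in both directions. By complementary slackness there are prices $\phi_v\ge0$ with $w_{u,v}=\phi_u+\phi_v$ on $F$. Thus $\ip{w}{z}=\sum_v\phi_vz(v)$, and the weight of a matching in $F$ is the total price of the ports it covers.

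Let $F_\tau$ consist of the edges of $F$ whose input has price above $\tau$. The sets of inputs that a matching of $F[U]$ can cover form a matroid, in which the inputs of price above $\tau$ have rank $\nu(F_\tau[U])$. The greedy algorithm therefore finds a coverable set of inputs of total price $\int_0^\infty\nu(F_\tau[U])\,d\tau$. The expectation of this price is at least
\[
\int_0^\infty z(F_\tau)\,d\tau=\sum_{\text{inputs }v}\phi_vz(v).
\]
The same holds for outputs. By the Mendelsohn--Dulmage theorem \cite{MD}, if one matching covers a set of inputs and another covers a set of outputs, then a single matching covers both. Hence $\E\,W_w(U)\ge\ip{w}{z}\ge\ip{w}{\Lambda}$.
\end{IEEEproof}

\begin{lemma}\label{lem:star}
If $r_1,\dots,r_m\ge0$ and $s=\sum_kr_k^2\le1$, then
\[
1-\prod_k(1-r_k)\ge\psi(s):=\min\{\sqrt s,\ \sqrt{2s}-s/2\}.
\]
\end{lemma}
\begin{IEEEproof}
The case $m=1$ is clear. For $m=2$, the left side is $R-(R^2-s)/2$, where $R=r_1+r_2\in[\sqrt s,\sqrt{2s}]$. This is concave in $R$, and its endpoint values are the two terms of $\psi$.

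Note that $\psi(s)=\sqrt s$ for $s\le(2\sqrt2-2)^2$, and that $(2\sqrt2-2)^2>2/3$. If $m\ge3$, the two smallest numbers satisfy $r_1^2+r_2^2\le2/3$. By the case $m=2$, replacing them with $\sqrt{r_1^2+r_2^2}$ does not increase the left side. It also preserves $s$, so induction applies.
\end{IEEEproof}

\begin{lemma}\label{lem:forest}
Let $z\ge0$ be defined on a forest $F$, and let $U$ contain each vertex $v$ independently with probability $a_v$. Suppose that $z(v)\le a_v^2$ at every vertex, and that $z(v)\le\beta(1-a_v)$ at every vertex of degree at least two. Then $\E\,\nu(F[U])\ge z(F)$.
\end{lemma}
\begin{IEEEproof}
We use induction on the number of edges. Both sides add over components, so let $F$ be a tree. For a single edge $uv$ we have $a_ua_v\ge z_{u,v}$.

\textbf{Case 1.} $F$ is a star whose center $v$ has degree at least two. Put $a=a_v$ and $s=z(v)$. Each leaf $u$ has $a_u\ge\sqrt{z_{u,v}}$, so Lemma~\ref{lem:star} gives $\E\,\nu(F[U])\ge a\psi(s)$. The hypothesis says that $s\le a^2$ and $s\le8a^2/(2+a)^2$. These give $a\sqrt s\ge s$ and $a(\sqrt{2s}-s/2)\ge s$, respectively. Hence $a\psi(s)\ge s$.

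\textbf{Case 2.} Some edge $uv$ has both ends of degree at least two. Put $r=\sqrt{z_{u,v}}$. Deleting the edge leaves trees $F_u\ni u$ and $F_v\ni v$, each with at least one edge. Let
\[
g_u=\E\,\nu(F_u[U])-z(F_u),
\]
and let $q_u$ be the probability that $u\in U$ and some maximum matching of $F_u[U]$ misses $u$. Define $g_v,q_v$ likewise. The edge $uv$ increases the matching number by one exactly when both of these independent events occur. So we must prove
\begin{equation}\label{eq:goal}
g_u+g_v+q_uq_v\ge r^2.
\end{equation}
By induction, $g_u,g_v\ge0$. Next, attach to $F_u$ a new leaf at $u$, with edge value $r^2$ and probability $r$. This tree satisfies the hypotheses and has fewer edges than $F$. Applying induction to it, and to its counterpart for $v$, gives
\[
g_u+rq_u\ge r^2,\qquad g_v+rq_v\ge r^2.
\]
If $q_v\ge r$, the first inequality implies \eqref{eq:goal}. If $q_u\ge r$, the second does. Otherwise their sum gives
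\[
g_u+g_v+q_uq_v\ge r^2+(r-q_u)(r-q_v)\ge r^2.
\]
This proves \eqref{eq:goal}.
\end{IEEEproof}

\textbf{Part (a).} Apply Lemmas~\ref{lem:reduce} and~\ref{lem:forest} with $a_v=1-x_v$ and $b_v=\beta(x_v)$ to get $\Lambda\in\cI(\bm x)$. The function $\beta$ is nonincreasing, so it is achievable by Theorem~\ref{thm:nested}.

\textbf{Part (b).} Let $b$ be achievable. Every $\Lambda$ with $\Lambda(v)\le b(x_v)$ for all $v$ lies in $\cI(\bm x)$. Otherwise Theorem~\ref{thm:converse} would give a contradiction, since $b$ is nonincreasing and so every $\bm x$-placement respects the budget. A single flow between two ports of load $x$ now gives $b(x)\le(1-x)^2$.

Suppose that $b\ge\beta$ and $b(x)>\beta(x)$. Then $x<3-2\sqrt2$. Put $a=1-x$ and $r_0=2a/(2+a)\le2/3$, so that $\beta(x)=2r_0^2$. Choose $r\in(r_0,2\sqrt2-2)$ with $2r^2\le b(x)$. Let an input of load $x$ send rate $r^2=\beta(1-r)$ to each of two outputs of load $1-r$. This respects $b$, so $2r^2\le a(2r-r^2)$. That means $r\le r_0$, a contradiction.

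\subsection{Proof of Theorem~\ref{thm:root}}\label{app:root}
\textbf{The guarantee.} Here $\varepsilon=7/\sqrt T\le\delta/8$ and $1/B\le\delta/48$. Assign cells to blocks as in Appendix~\ref{app:long}, but run I-SPLIT on only the first $\mu B=\lceil(1-3\delta/8)B\rceil$ slots of each block. Put $a_v=1-(x_v+\varepsilon)/\mu$. Then
\[
1-\mu\ge\frac\delta3,\qquad \mu a_v\ge1-x_v-\frac\delta2\ge\frac{1-x_v}2.
\]
Let $U=V$ with probability $1-\mu$. Otherwise, let $U$ contain each $v$ independently with probability $a_v$. By Theorem~\ref{thm:nested}, the policy is zero-loss and $h(w)\ge\E\,W_w(U)$.

We check Lemma~\ref{lem:reduce} for $b_v=\alpha(1-x_v)$ and $\alpha=\sqrt\delta/4$. Note that $a_v\ge\mu a_v\ge z(v)/(2\alpha)$. Consider a star in $F$ with center $v$ and total value $s$, and put $p=s/(2\alpha)\le1/2$. Then $\mu a_v\ge p$, and the probabilities $a_u$ of its leaves sum to at least $p$. So the star has an edge inside $U$ with probability at least
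\[
\frac\delta3+p(1-e^{-p})\ge\frac\delta3+\frac{3p^2}4\ge p\sqrt\delta=2s.
\]
Root each tree of $F$ and classify the edges by the parity of their depth. Each class is a union of vertex-disjoint stars, and one class has value at least $z(F)/2$. Hence $\E\,\nu(F[U])\ge z(F)$.

\textbf{The limit.} Use the construction of Appendix~\ref{app:converse} with one input $u$, one output $v$, $\ell=\lfloor(1-\delta)T\rfloor$ and $k_u=k_v=k=\lfloor(1-\sqrt\delta)T\rfloor\le\ell$. The candidates have load $x=k/T$. Both $p_u(t)$ and $p_v(t)$ are at most $k/\ell$ and have time average $x$. So a random pair of candidates is idle together in an average fraction of slots that is at most
\[
1-2x+\frac{xk}{\ell}\le(1-x)^2+x\Big(1-\frac\ell T\Big).
\]
Some pair does no better. We have $\sqrt\delta\le1-x\le\sqrt\delta+1/T$ and $1-\ell/T\le\delta+1/T$. Dividing by $1-x$ bounds the share of this pair by
\[
\sqrt\delta+\frac1T+\frac{1-\sqrt\delta}{\sqrt\delta}\Big(\delta+\frac1T\Big)=2\sqrt\delta-\delta+\frac1{T\sqrt\delta},
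\]
which is less than $2\sqrt\delta$.

\end{document}
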